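# Sequential Random Sampling PIR with Partial Collusion: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval from DNA pools that can only be sampled at random. Each of $m$ servers stores the same $n$ uncoded files, the desired file is uniform, and any $t$ servers may share the responses they have given. We determine the optimal tradeoff between download cost and mutual-information leakage, up to absolute constant factors in the cost, for all parameters. In particular, for $t<m$, perfect privacy costs $\Theta(n\min\{\log n,\,1+t^2/m\})$ queries. As $m\to\infty$, it costs $(1+o(1))n$, asymptotically the same as non-private retrieval, if and only if $t=o(\sqrt m)$. For $t=1$ we find the cost of perfect privacy exactly.

## I. Introduction

A DNA archive is read by sequencing strands drawn at random from a pool, so the number of reads is a basic measure of retrieval cost [1]. Private information retrieval (PIR) [2] asks in addition that the servers not learn which file is wanted. Its central idea is replication: privacy is expensive with one server, but cheap with several copies that do not all collude. With $m$ conventional servers, any $t<m$ of which may collude, privacy increases the download for long files by a factor of at most $1/(1-t/m)$ [3]. Such schemes require servers that address files and compute on them. A randomly sampled pool does neither.

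Sequential random sampling (SRS) DNA PIR was introduced for one server in [4]. There, one of $n$ files is retrieved with $n$ queries on average, while perfect privacy needs about $n\ln n$. Wang, Silberstein, and Yaakobi [5] studied disjoint pools that all collude, and proposed partial collusion and overlapping contents as further directions. In [6] they considered replicated, possibly coded, pools without collusion, and gave perfectly private schemes that are asymptotically optimal as the number of servers grows. A two-server model with primer-based access appears in [7].

This paper treats the standard PIR setting, with $m$ replicas and coalitions of size $t$, in the sampling model. For $t<m$ and leakage at most $L\le 1$, we show that the optimal cost is
$$\Theta\Big(n\cdot\min\Big\{\log n,\ 1+\frac{t^2}{m},\ 1+\frac tm\log\frac1L\Big\}\Big).$$
Perfect privacy is therefore governed by $t^2/m$, whereas in conventional PIR it is governed by $t/m$. It is asymptotically free when $t=o(\sqrt m)$. Once $t^2\ge(2m+1)\ln n$, collecting the whole database is optimal up to $2n$ queries, even if only a tiny fraction of the servers collude.

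The square root is the one in the approximate degree of OR and in approximate inclusion–exclusion [8]–[10]. Our converse is a reduction to bounded indistinguishability [11]. The inequality it needs, Lemma 2, is a version of known bounds [12], [13]. We prove it with discrete Chebyshev polynomials, which Williamson [14] used for related questions. Our interpolation lemma adapts Špalek's dual polynomial for OR [15].

The main new work is in the constructions. A dual polynomial tells a dealer how to choose the shares of a secret. Here the shares are random samples, which the user cannot choose and must pay for. The user can decide only where to sample and when to stop.

Section II gives the model and the results. Section III proves the lower bounds, and Section IV gives the matching schemes. Section V makes a numerical comparison, and Section VI concludes.

## II. System Model and Background

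Let $[n]=\{1,\dots,n\}$, $H_n=\sum_{i\le n}1/i$, and $(w)_i=w(w-1)\cdots(w-i+1)$. Write $b(k,h)=\binom kh2^{-k}$, and let $\log$ have base 2. All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute. Throughout, $n\ge2$ and $1\le t\le m$.

**Definition 1 (SRS DNA PIR with $t$-collusion).** Each of $m$ servers stores all $n$ files. A query to a server returns a uniformly random file, independently of the past. The desired file $X$ is uniform.

- **Strategy:** Using $X$, the earlier responses, and private randomness, the user either stops or chooses the next server to query.
- **Recovery:** With probability one, the user stops and has received $X$.
- **Download cost:** $E_{\mathcal S}$ is the expected number of queries, assumed finite.
- **Privacy leakage:** For $C\subseteq[m]$, the *view* $R_C$ lists, in order, the server and response of every query sent to $C$. The leakage is $L_{\mathcal S}=\max_{|C|=t}I(X;R_C)$.

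The scheme $\mathcal S$ is *perfectly private* if $L_{\mathcal S}=0$.

For $t=1$ this is the uncoded model of [6]. As there, servers do not observe when queries are sent outside their coalition.

**Example 1.** Querying one server until $X$ appears costs $n$ and reveals $X$. Querying it until all files appear costs $nH_n$ and is perfectly private.

**Problem 1.** Determine $E_{m,t}(L)=\inf\{E_{\mathcal S}:L_{\mathcal S}\le L\}$.

Put $\ell=\max\{0,\log(1/L)\}$, with $\ell=\infty$ for $L=0$, and
$$\kappa=\begin{cases}\frac tm\min\{t,\ell\},&t<m,\\ \ell,&t=m.\end{cases}$$

**Theorem 1.** For all $n,m,t$ and $L\ge0$,
$$E_{m,t}(L)=\Theta\big(n\min\{\log n,\ 1+\kappa\}\big).$$

**Theorem 2.** There is an absolute constant $B$ such that the following hold.

(a) $E_{m,t}(0)\ge\Big(1+\min\Big\{\frac1{20},\frac{(t-1)^2}{50m}\Big\}\Big)n$.

(b) If $0<\varepsilon\le1$ and $m\ge Bt^2/\varepsilon^6$, then $E_{m,t}(0)\le(1+\varepsilon)n$.

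Hence, along any sequence of parameters with $m\to\infty$, we have $E_{m,t}(0)/n\to1$ if and only if $t=o(\sqrt m)$.

**Theorem 3.** For all $n$ and $m$,
$$E_{m,1}(0)=n+n^2\sum_{j=1}^{n-1}\frac{(j/n)^m}{j(j+1)}.$$
This equals $2n-H_n$ for $m=2$. For fixed $m\ge2$ and $n\to\infty$, it is asymptotic to $nm/(m-1)$.

## III. Lower Bounds on the Cost-Leakage Tradeoff

Fix a scheme with cost $E$ and leakage at most $L$. Let $Y$ be a uniform file independent of everything else. Let $U_X$ and $U_Y$ be the numbers of servers that returned $X$ and $Y$, and put $\delta=\Pr(U_Y=0)$. Recovery gives $U_X\ge1$.

Let $g(d)=n(H_n-H_{n-d})$. The first assertion below follows the argument of [5, Lemma 1].

**Lemma 1.** If a fixed set of servers returns $D$ distinct files, then it receives at least $\mathbb E[g(D)]$ queries on average. Moreover,
$$E\ge n\,\mathbb E[U_X]\ge n\qquad\text{and}\qquad E\ge n\ln\frac{n+1}{n\delta+1}.\tag{1}$$

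*Proof:* When $d<n$ files have been returned, a query raises $g$ by $n/(n-d)$ with probability $(n-d)/n$. Thus each query raises $g$ by at most 1 in expectation, which gives the first assertion.

Each query returns $X$ with probability $1/n$, so $X$ is returned $E/n$ times on average. This gives the first inequality in (1). For the second, take all servers. Then $\mathbb E[n-D]=n\delta$ and $g(D)\ge n\ln\frac{n+1}{n-D+1}$, and Jensen's inequality applies. ∎

It remains to show that privacy forces $\delta$ to be small.

**Lemma 2.** For every integer $0\le r\le t$,
$$\delta\le2^{r^2/t}\sqrt L+\sqrt2\,e^{-(r+1)^2/(2m+1)}.$$
If $t=m$, then $\delta\le\sqrt L$. If $L=0$, then $\mathbb E P(U_X)=\mathbb E P(U_Y)$ for every polynomial $P$ of degree at most $t$.

*Proof:* Let $\Delta_m(w)=\Pr(U_Y=w)-\Pr(U_X=w)$. Then $\Delta_m(0)=\delta$ and $\|\Delta_m\|_2^2\le2$. Define $\Delta_t$ in the same way, counting only the servers in an independent uniform set $C$ of size $t$.

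By Pinsker's inequality, $(X,R_C)$ and $(Y,R_C)$ have total variation distance at most $\sqrt{L/2}$ for every $C$. The positive and negative parts of $\Delta_t$ therefore each have mass at most $\sqrt{L/2}$. So $\|\Delta_t\|_2^2\le L$, which proves the assertion for $t=m$.

The discrete Chebyshev polynomials
$$Q^N_k(w)=\sum_{i=0}^k(-1)^i\binom ki\binom{k+i}i\frac{(w)_i}{(N)_i},\qquad0\le k\le N,$$
are orthogonal for counting measure on $\{0,\dots,N\}$ and satisfy $Q_k^N(0)=1$. Their squared norms are $1/\beta_{N,k}$ [16, §9.5], where
$$\beta_{N,k}=\frac{2k+1}{N+k+1}\,\zeta_{N,k}=\zeta_{N,k}-\zeta_{N,k+1},\qquad\zeta_{N,k}=\binom{2N}{N+k}\Big/\binom{2N}N.$$
If $j$ of $w$ given servers lie in $C$, then $\mathbb E[(j)_i/(t)_i]=(w)_i/(m)_i$ for $i\le t$. Hence
$$\hat\Delta_k:=\sum_w\Delta_m(w)Q_k^m(w)=\sum_j\Delta_t(j)Q^t_k(j)\qquad(k\le t).$$
If $L=0$ these numbers vanish, which proves the last assertion.

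Define $\hat\Delta_k$ by the first sum also for $k>t$. Parseval's identity gives
$$\sum_{k\le m}\beta_{m,k}\hat\Delta_k^2\le2,\qquad\sum_{k\le t}\beta_{t,k}\hat\Delta_k^2\le L.$$
Also $\sum_k\beta_{m,k}=1$, $\sum_{k>r}\beta_{m,k}=\zeta_{m,r+1}$, and $\beta_{m,k}\le\beta_{t,k}/\zeta_{t,r}$ for $k\le r$. Split $\delta=\sum_k\beta_{m,k}\hat\Delta_k$ at $k=r$ and apply Cauchy–Schwarz to both parts:
$$\delta\le\sqrt{L/\zeta_{t,r}}+\sqrt{2\zeta_{m,r+1}}.$$

Finally, for $1\le k\le N$ we have $-\ln\zeta_{N,k}=2\sum_{i\le k}\operatorname{artanh}z_i$, where $z_i=\frac{2i-1}{2N+1}$ and $\sum_{i\le k}z_i=\frac{k^2}{2N+1}$. Since $\operatorname{artanh}(z)/z$ is increasing and at least 1, the ratio $-\ln\zeta_{N,k}/k^2$ is increasing in $k$ and at least $2/(2N+1)$. At $k=N$ it is at most $(\ln4)/N$. Thus $4^{-k^2/N}\le\zeta_{N,k}\le e^{-2k^2/(2N+1)}$. Together with $\zeta_{N,0}=1$ and $\zeta_{N,N+1}=0$, this completes the proof. ∎

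*Proof of the lower bound in Theorem 1:* If $L\ge1$, use $E\ge n$. Otherwise we claim that $\delta\le3e^{-\kappa/12}$. For $t=m$ this follows from $\delta\le\sqrt L$. For $t<m$, take $r=\min\{t,\lfloor\sqrt{t\ell}/2\rfloor\}$. Then $(r+1)^2\ge m\kappa/4$, so Lemma 2 gives $\delta\le2^{-\ell/4}+\sqrt2e^{-\kappa/12}$. The claim follows because $\kappa\le\ell$.

By (1), $E/n\ge\min\{\kappa/12,\ln n\}-\ln4$. Combining this with $E/n\ge1$ proves the bound. ∎

Taking $L=0$ and $r=t$ in Lemma 2, and then using (1), gives the following.

**Corollary 1.** If $t^2\ge(2m+1)\ln n$, then $E_{m,t}(0)\ge n\ln\frac{n+1}{1+\sqrt2}\ge nH_n-2n$.

*Proof of Theorem 2(a):* We may assume $E\le1.05n$. Then (1) and $n\ge2$ give $\delta\ge(3e^{-1.05}-1)/2>1/50$. With $T_{t-1}$ the Chebyshev polynomial of the first kind, put
$$P(w)=\frac{w-1}2\Big(1-T_{t-1}\Big(1-\frac{2(w-1)}m\Big)\Big).$$
Then $\deg P\le t$ and $0\le P(w)\le w-1$ on $[1,m]$. Also $P(0)\ge(t-1)^2/m$, because $T_k(1+z)\ge1+k^2z$ for $z\ge0$. By Lemmas 1 and 2,
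$$E/n-1\ge\mathbb EP(U_X)=\mathbb EP(U_Y)\ge\delta(t-1)^2/m.\qquad∎$$

The next proof charges all queries to the servers that return $X$. It resembles the amortized analysis of Pandora's box in [17].

*Proof of the lower bound in Theorem 3:* Generate in advance an infinite response sequence for each server $i$. Let $K_i$ be the rank of $X$ in this sequence, with files ordered by first appearance. The $K_i$ are independent and uniform on $[n]$. Let $D_i$ be the number of distinct files that server $i$ actually returns, and let $\varphi(k)=n^2/(n-k+1)$.

Given $R_{\{i\}}$, the file $X$ is uniform. Hence
$$\mathbb E\big[\varphi(K_i)\mathbf 1_{K_i\le D_i}\big]=\frac1n\,\mathbb E\sum_{k\le D_i}\varphi(k)=\mathbb E[g(D_i)].$$
At least one server has $K_i\le D_i$, so
$$E\ge\sum_i\mathbb E[g(D_i)]\ge\mathbb E\,\varphi(\min_iK_i).\tag{2}$$
The variable $V=n+1-\min_iK_i$ satisfies $\Pr(V\le j)=(j/n)^m$ and $\frac1V=\frac1n+\sum_{j=V}^{n-1}\frac1{j(j+1)}$. Substituting in $\mathbb E[n^2/V]$ gives the formula. ∎

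## IV. Constructions of SRS DNA PIR Schemes

### A. Optimal Scheme for Non-Colluding Servers

The idea is to stop each server when $X$ appears at some *other* server.

**Construction 1.** Step $(k,i)$ queries server $i$ until it returns its $k$-th distinct file.

1. Perform the steps $(k,i)\in[n]\times[m]$ in lexicographic order until $X$ appears, say at server $i^*$.
2. For each $j\ne i^*$, privately draw $K'_j$ uniformly from the ranks that server $j$ has not reached.
3. Perform the remaining steps $(k,i^*)$ that precede $(K'_j,j)$ for all $j\ne i^*$, and stop.

*Proof of the upper bound in Theorem 3:* The $K_j'$ have the conditional law of the $K_j$. The transcript therefore has the same law as under the following rule: perform $(k,i)$ exactly when it precedes $(K_j,j)$ for all $j\ne i$.

Under this rule, $D_i$ is a function of $(K_j)_{j\ne i}$, which is independent of the pair consisting of $X$ and the sequence of server $i$. So the scheme is perfectly private, and server $i$ receives $\mathbb E[g(D_i)]$ queries on average. Exactly one server returns $X$, and its rank $K_i$ is minimal. Both inequalities in (2) are thus equalities. ∎

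### B. Perfect Privacy for Any $t<m$

A *probe* is a batch of queries to one server, and its sequence of responses is a *letter*. In a *pass*, the user orders the servers uniformly at random and sends the $i$-th probe to the $i$-th server. The user's decisions do not depend on this ordering. A pass produces a *word* of at most $m$ letters and ends by accepting or rejecting.

Fix $X=x$. We use finitely supported signed measures on words. They are multiplied by concatenation, and $1$ denotes the empty word. Let $\binom\omega v$ count the occurrences of $v$ as a subsequence of $\omega$. Write $F\equiv G$ if
$$\sum_\omega\big(F(\omega)-G(\omega)\big)\binom\omega v=0\quad\text{for every word }v\text{ with }0\le|v|\le t.$$
Given probability measures $\alpha_0,\alpha_1$ on letters, define $\langle u,h\rangle$ as the law of the following word: arrange $u$ zeros and $h$ ones in uniformly random order, and replace each bit $i$ by an independent sample from $\alpha_i$.

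**Lemma 3.**

(a) The relation $\equiv$ is preserved by linear combinations and products.

(b) Equivalent measures on words of length at most $m$ induce the same measure on the views of any $t$ servers.

(c) If $\sum f(u,h)P(u,h)=0$ for all polynomials $P$ of total degree at most $t$, then $\sum f(u,h)\langle u,h\rangle\equiv0$.

*Proof:* (a) Use $\binom{\omega\omega'}v=\sum_{v=v'v''}\binom\omega{v'}\binom{\omega'}{v''}$.

(b) Given $\omega$, the probability that the coalition sees exactly a word $v$ of length $r$, from $r$ specified members in a specified order, is $\binom\omega v(m-|\omega|)_{t-r}/(m)_t$. By repeated use of
$$(|\omega|-|v|)\binom\omega v=\sum_{|v'|=|v|+1}\binom{v'}v\binom\omega{v'},$$
this is a linear combination of counts of words of length at most $t$.

(c) Under $\langle u,h\rangle$, the expected count of $v=v_1\cdots v_r$ is
$$\frac1{r!}\sum_{e\in\{0,1\}^r}(u)_{r-|e|}(h)_{|e|}\prod_i\alpha_{e_i}(v_i),$$
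where $|e|$ is the Hamming weight. This is a polynomial of degree at most $r$ in $(u,h)$. ∎

Call a measure depending on $x$ *neutral* if its equivalence class does not depend on $x$. The law of the word in a pass is the sum of an *accept measure* and a *reject measure*. Call the pass *private* if both are neutral and it accepts only after receiving $x$.

By Lemma 3(b), the joint law of a coalition's view and the verdict of a private pass does not depend on $x$. Hence **running independent private passes until one accepts is perfectly private.**

A *long probe* consists of $n$ queries, so it contains $x$ with probability greater than $1/2$. The user *marks* probes containing $x$ with a probability chosen so that every long probe is marked with probability exactly $1/2$. Let $\alpha_1$ and $\alpha_0$ be the laws of marked and unmarked letters. The law $s=(\alpha_0+\alpha_1)/2$ of a long probe does not depend on $x$, and $s^k=\sum_hb(k,h)\langle k-h,h\rangle$.

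**Example 2 (parity pass).** Let $t<m$. Send $t+1$ long probes and accept if an odd number are marked, as in additive secret sharing. The accept measure is
$$\tfrac12s^{t+1}-2^{-t-2}\sum_h(-1)^h\binom{t+1}h\langle t+1-h,h\rangle\equiv\tfrac12s^{t+1},$$
since a $(t+1)$-th finite difference annihilates polynomials of degree at most $t$. The pass is private, so $E_{m,t}(0)\le2(t+1)n$.

To do better, we must usually probe far fewer than $t$ servers. Rare long passes will cancel the information leaked by short ones.

**Lemma 4.** For every integer $d\ge3$ there are real polynomials $c_i$, $1\le|i|\le2d$, with $c_{-i}(z)=c_i(-z)$, such that
$$P(z)=\sum_ic_i(z)P(i)\quad\text{whenever }\deg P\le2d.$$
On the complex disc $|z|\le1$, each of $c_i,c_i',c_i''$ is $O(i^{-6})$.

*Proof:* Take the Lagrange basis for the nodes $\pm2,\pm4,\dots,\pm2d$ and $\pm1,\pm3,\pm5$, and put $c_i=0$ for other $i$. By Cauchy's estimates, it suffices to bound $c_i$ for $|z|\le2$.

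For $i=2k>0$, the even nodes contribute the factor
$$\frac{|z+2k|}{4k}\prod_{j\in[d]\setminus\{k\}}\frac{|4j^2-z^2|}{|4j^2-4k^2|}\le\prod_{j\ge1}(1+j^{-2})\cdot\frac{2\,d!^2}{(d+k)!(d-k)!}=O(1).$$
The six odd nodes contribute $O(k^{-6})$. For $i\in\{1,3,5\}$, the odd nodes contribute $O(1)$, and the even nodes contribute at most $\prod_{j\le d}(4j^2+4)/|4j^2-i^2|=O(1)$. Negative $i$ follow by symmetry. ∎

Let $a\ge1$ be an integer with $a(d+1)>t$, and define
$$\chi(y)=1-\sum_ic_i(0)y^{i^2},\qquad\chi(y)^a=\sum_{h=0}^{4ad^2}\psi_hy^h.$$
Applying Lemma 4 to $P(z^2)$ shows that the coefficients $\chi_h$ of $\chi$ annihilate polynomials of degree at most $d$. Equivalently, $(1-y)^{d+1}$ divides $\chi$. Therefore $(1-y)^{t+1}$ divides $\chi^a$, and
$$\psi_0=1,\qquad\sum_h\psi_hP(h)=0\quad\text{whenever }\deg P\le t.\tag{3}$$

**Lemma 5.** There is an absolute constant $B_1$ such that, for every integer $k\ge0$,
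$$\rho(k):=4\sum_{h\ge1}\frac{k+2h+1}{k+1}\cdot\frac{4^h|\psi_h|}{\binom{k+2h}h}\le24\sum_{r=1}^a\Big(\frac{B_1a}{k+1}\Big)^r.$$
In particular, $\rho(k)\le1/2$ for $k\ge k_1:=\lceil50B_1a\rceil$.

*Proof:* We have $\binom{2h}h\ge4^h/(2\sqrt h)$ and $\binom{k+2h}h\ge\binom{2h}h(1+\frac k{2h})^h$. So the factor multiplying $|\psi_h|$ in $\rho(k)$ is at most $24h^{3/2}(1+\frac k{2h})^{-h}$.

Expand $\chi^a$, and consider a term with $r$ nonconstant factors, of degrees $h_1,\dots,h_r$ summing to $h$. Then $r\le h\le\prod_i(1+h_i)$, and
$$\Big(1+\frac k{2h}\Big)^{-h}\le\Big(1+\frac k{2r}\Big)^{-r}\le\Big(\frac{2r}{k+1}\Big)^r.$$
By Lemma 4, $\sum_{h\ge1}|\chi_h|(1+h)^{3/2}\le B_0$ for an absolute constant $B_0$. Thus
$$\rho(k)\le24\sum_{r=1}^a\binom ar\Big(\frac{2rB_0}{k+1}\Big)^r.$$
Now use $\binom ar\le(ea/r)^r$. ∎

Put $k^*=4(t+1)$ and
$$Z_k=\begin{cases}\sum_h\psi_h\langle k+h,h\rangle,&0\le k<k^*,\\[2pt]\sum_h(-1)^h\binom{t+1}h\langle k-h,h\rangle,&k\ge k^*.\end{cases}$$
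By (3) and Lemma 3(c), $Z_k\equiv0$. The only term of $Z_k$ with no marked probe is $\langle k,0\rangle$. Subtracting a multiple of $Z_k$ therefore removes this outcome without changing what any coalition sees.

**Construction 2.** Given $a$, $d$, and an integer $k_0\ge0$, define recursively
$$\pi_k=\mathbf 1_{k=k_0}+4\sum_{h\ge1:\ 0\le k-2h<k^*}\pi_{k-2h}\frac{4^h|\psi_h|}{\binom kh},\qquad\Pi=\sum_k\pi_k.\tag{4}$$
Define $\Phi_{k,h}$ by collecting terms in
$$\Phi=\sum_k\pi_k\big(s^k-2^{-k}Z_k\big)=\sum_{k,h}\Phi_{k,h}\langle k-h,h\rangle.$$
The pass has two steps.

1. Draw $k$ with probability $\pi_k/\Pi$ and send $k$ long probes.
2. If $h$ of them are marked, accept with probability $\Phi_{k,h}/(2\pi_kb(k,h))$.

**Lemma 6.** If $m\ge\max\{k_0,\,k^*+8ad^2\}$, then Construction 2 is a private pass that accepts with probability $1/2$. Moreover,
$$\sum_k(k+1)\pi_k=k_0+1+\sum_{k<k^*}(k+1)\pi_k\rho(k).\tag{5}$$

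*Proof:* By (4), $\pi_k=0$ for $k>\max\{k_0,k^*+8ad^2\}$, so there are enough servers. We have $\Phi_{k,0}=0$, so acceptance implies that $x$ was received.

For $h\ge1$, the coefficient $\Phi_{k,h}$ differs from $\pi_kb(k,h)$ by at most two terms. The first occurs when $k\ge k^*$ and has magnitude $\pi_k2^{-k}\binom{t+1}h\le\frac14\pi_kb(k,h)$. The second occurs when $0\le k-2h<k^*$ and, by (4), has magnitude
$$\pi_{k-2h}2^{2h-k}|\psi_h|\le\tfrac14\pi_kb(k,h).\tag{6}$$
Hence
$$\tfrac12\pi_kb(k,h)\le\Phi_{k,h}\le\tfrac32\pi_kb(k,h)\qquad(h\ge1),\tag{7}$$
and Step 2 is well defined.

The accept measure is $\Phi/(2\Pi)\equiv\frac1{2\Pi}\sum_k\pi_ks^k$. The right side is half the law of the word and does not depend on $x$. So the accept and reject measures are neutral, and both have mass $1/2$. Multiplying (4) by $k+1$ and summing gives (5). ∎

**Corollary 2.** If $t<m$, then $E_{m,t}(0)=O(n(1+t^2/m))$.

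*Proof:* Take $a=\lceil16t^2/m\rceil$, $d=\max\{3,\lfloor t/a\rfloor\}$, and $k_0=k_1$. If $m<200t$ or $k_1>t$, then Example 2 already has cost $O(n(1+t^2/m))$.

Otherwise $k_0\le m$, $k^*\le m/2$, and $8ad^2\le\max\{72a,8t^2/a\}\le m/2$, so Lemma 6 applies. Since $\pi_k=0$ for $k<k_1$, Lemma 5 and (5) give $\sum_k(k+1)\pi_k\le2(k_1+1)$. As $\Pi\ge1$, a pass uses $O(a)$ long probes on average. The expected number of passes is two. ∎

### C. Schemes with Positive Leakage

*Proof of the upper bound in Theorem 1:* By Example 1 and Corollary 2, it remains to achieve cost $O(n(1+t\ell/m))$ for $L>0$.

We use one observation. Suppose the transcript consists of the first $\Lambda$ blocks of an infinite sequence that is independent of $X$. Then, by the chain rule, the entire transcript leaks at most $H(\Lambda)$.

*Case $t>m/12$.* Query one server in blocks of $(\lceil2\ell\rceil+4)n$ queries until a block contains $X$. A block fails with probability $f\le2^{-2\ell-4}$. With $h_2$ the binary entropy,
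$$H(\Lambda)=\frac{h_2(f)}{1-f}\le4\sqrt f\le L.$$
The cost is $O(n(1+\ell))$, as required.

*Case $t\le m/12$.* Let $t'=\max\{1,\lceil\ell\rceil\}$. If $t'\ge t$, use Corollary 2. Otherwise let $m'=\lfloor t'm/(6t)\rfloor$, so that $2t'\le m'\le m$. Choose a uniform set $S$ of $m'$ servers and run on it the scheme of Corollary 2 for $(m',t')$. The cost is $O(n(1+t'^2/m'))=O(n(1+t\ell/m))$.

Given $S$, a coalition $C$ learns nothing if $|S\cap C|\le t'$. Otherwise it learns at most 2 bits, by the observation, since the number of passes is geometric with parameter $1/2$. Therefore
$$I(X;R_C)\le I(X;R_C\mid S)\le2\binom{m'}{t'+1}\Big(\frac tm\Big)^{t'+1}\le2\Big(\frac e6\Big)^{t'+1}\le2^{-t'}\le L.\qquad∎$$

### D. Schemes with Cost Close to $n$

We now prove Theorem 2(b). The user will almost always send short probes and stop at the first one containing $x$. Two rare branches cancel the resulting leakage exactly.

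For a signed measure $F$, put $\|F\|=\sum_\omega|F(\omega)|$ and $\operatorname{len}F=\sum_\omega|\omega||F(\omega)|$. Inequalities between measures are pointwise. In this subsection $d=\max\{3,t\}$.

**Lemma 7 (anchor pass).** There is an absolute constant $B_2$ such that, for $m\ge B_2t^2$, some private pass has the following properties. It uses at most $B_2t^2$ long probes, and $O(1)$ on average. Its accept measure $A$ has mass $1/2$. There is a signed measure $W\equiv1$ with $|W|\le B_2A$.

*Proof:* Use Construction 2 with $a=1$ and $k_0=0$. Now $k_1$ is an absolute constant, $|\psi_h|=O(1)$, and $\rho(k)=O(1)$. By (4), $\pi_k=O(1)$ for $k<k_1$. Then (5) and Lemma 5 give $\sum_k(k+1)\pi_k=O(1)$.

Let $W=1-Z_0=-\sum_{h\ge1}\psi_h\langle h,h\rangle$. Since $\pi_0=1$, (6) and (7) give $|\psi_h|\le\Phi_{2h,h}$. Hence $|W|\le\Phi=2\Pi A$. ∎

A *short probe* consists of $\nu=\lceil\varepsilon n\rceil$ queries. Let $\sigma$ be its law, $p$ the probability that it contains $x$, and $q=1-p$. Then
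$$p\ge\varepsilon/2,\qquad\nu/p\le n+\nu-1\le(1+\varepsilon)n.\tag{8}$$
The second bound holds because $\nu/p$ is the mean waiting time for $x$, rounded up to whole probes.

Let $\mu$ be the restriction of $\sigma$ to letters that miss $x$, and let $\xi=\mu-q\sigma$. The next lemma replaces $\xi$ and $\sigma-1$ by equivalent measures of small mass.

**Lemma 8.** For every integer $M\ge1$ there are measures $\theta$, $G$, and $\Gamma$, on words of length $O(M^2t^2)$, such that:

(a) $\theta=\sum_N\theta_N\sigma^N\equiv\sigma-1$, with $\|\theta\|=O(M^{-2})$ and $\operatorname{len}\theta=O(1)$;

(b) $G\equiv\xi$ and $|G|\le\Gamma=\sum_N\gamma_N\sigma^N$, with $\|\Gamma\|=O(1/M)$ and $\operatorname{len}\Gamma=O(M)$.

The coefficients $\theta_N$ and $\gamma_N\ge0$ do not depend on $x$.

*Proof:* For $i\in[2d]$, let $e_i=c_i+c_{-i}$. This is an even real polynomial.

(a) Put $\theta_{M^2i^2}=e_i(1/M)-e_i(0)$, with all other coefficients zero. As $e_i'(0)=0$, this is $O(M^{-2}i^{-6})$, which gives both size bounds. Lemma 4, applied to $P(M^2z^2)$, gives $\sum_N\theta_NP(N)=P(1)-P(0)$ for $\deg P\le t$. The expected count of a word $v$ under $\sigma^N$ is a multiple of $\binom N{|v|}$, so $\theta\equiv\sigma-1$.

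(b) Define two real sequences by
$$\lambda_{r+M^2i^2}=\frac1{M^2}\,e_i\Big(\frac{\sqrt{-r}}M\Big)\qquad(0\le r<M^2,\ i\in[2d]),$$
$$\eta_{r+Mi}=\frac1M\Big(c_i\Big(\frac{1-r}M\Big)-c_i\Big(\frac{-r}M\Big)\Big)\qquad(0\le r<M,\ 1\le|i|\le2d),$$
with all other entries zero. Apply Lemma 4 to $P(r+M^2z^2)$ and to $P(r+Mz)$, and average over $r$. This gives
$$\sum_w\lambda_wP(w)=P(0)\quad(\deg P\le t),\qquad\sum_j\eta_jP(j)=P(1)-P(0)\quad(\deg P\le2t).$$
The bounds in Lemma 4 give
$$\lambda_w=O\big(M^{-2}(1+w/M^2)^{-3}\big),\qquad\eta_j=O\big(M^{-2}(1+j^2/M^2)^{-3}\big).$$

Since $|\xi|\le\sigma$ and $\xi$ has total mass zero, $\alpha_0=\sigma-\xi$ and $\alpha_1=\sigma+\xi$ are probability measures. Write $\langle u,h\rangle'$ for the word measures built from them, and set
$$G=\frac12\sum_{w,j}\lambda_w\eta_j\,\big\langle w+(j-1)^2,\ w+j^2\big\rangle'.$$
If $P$ has total degree at most $t$, then $P(w+(j-1)^2,w+j^2)$ has degree at most $t$ in $w$ and at most $2t$ in $j$. Its sum against $\lambda_w\eta_j$ is therefore $P(0,1)-P(1,0)$. By Lemma 3(c),
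$$G\equiv\tfrac12\big(\langle0,1\rangle'-\langle1,0\rangle'\big)=\xi.$$

Distinct pairs $(w,j)$ give distinct pairs $(u,h)$. Each has length $N=u+h=O(M^2t^2)$ and satisfies $(h-u)^2=(2j-1)^2\le2N$. By Stirling's formula, $b(N,h)=\Omega(N^{-1/2})$ in this range. Hence $|\lambda_w\eta_j|\le\gamma_Nb(N,h)$, where
$$\gamma_N=O\big(\sqrt N\,M^{-4}(1+N/M^2)^{-3}\big)$$
and $\gamma_N=0$ beyond the largest length used. Since $\sigma^N=\sum_hb(N,h)\langle N-h,h\rangle'$, we get $|G|\le\Gamma$. Summing gives $\sum_N\gamma_N=O(1/M)$ and $\sum_NN\gamma_N=O(M)$. ∎

Choose $M=\Theta(\varepsilon^{-2})$ so that $\|\Gamma\|\le\varepsilon^2/4\le\varepsilon p/2$, and let $J=\lceil\varepsilon^{-2}\rceil+1$. Define
$$\hat\mu=q\sigma+G\equiv\mu,\qquad\bar\mu=q\sigma+\Gamma,$$
$$F=\sum_{j=0}^{J-1}\big(\hat\mu^j-(q\sigma)^j\big),\qquad\bar F=\sum_{j=0}^{J-1}\big(\bar\mu^j-(q\sigma)^j\big).$$
Expanding the products shows that $|F|\le\bar F$ and $|\hat\mu^J|\le\bar\mu^J$. Both $\bar F$ and $\bar\mu^J$ are polynomials in $\sigma$ with nonnegative coefficients independent of $x$. After normalization, each is the law of a random number of short probes.

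**Construction 3.** The pass follows one of three branches, chosen with probabilities proportional to
$$w_0=1,\qquad w_1=B_2\|\bar F\|\|\theta\|,\qquad w_2=2B_2\|\bar\mu^J\|.$$
All probes of a branch use the same random ordering of the servers.

- **Branch 0.** Send short probes until one contains $x$, and accept. Reject if the first $J$ probes all miss $x$.
- **Branch 1.** Run the anchor pass, and reject if it rejects. Otherwise append short probes with law $\bar F/\|\bar F\|$. For the word $\omega$ obtained so far, put $f=(WF)(\omega)/(B_2A\bar F)(\omega)$. Append $N$ more short probes with probability $(|\theta_N|-f\theta_N)/\|\theta\|$, and accept.
- **Branch 2.** Run the anchor pass, and reject if it rejects. Otherwise append short probes with law $\bar\mu^J/\|\bar\mu^J\|$. For the resulting word $\omega$, put $f=(W\hat\mu^J)(\omega)/(B_2A\bar\mu^J)(\omega)$. Accept with probability $(1+f)/2$.

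If this pass rejects, repeat the anchor pass until it accepts.

*Proof of Theorem 2(b):* In Branches 1 and 2 we have $|f|\le1$. Also $\sum_N\theta_N=0$, so all the stated probabilities are valid. Every branch accepts only after receiving $x$. The number of probes is $O(JM^2t^2)=O(t^2/\varepsilon^6)$, so there are enough servers when $B$ is large.

*Privacy.* Multiply the measures of each branch by its weight.

- Branch 0 has reject measure $\mu^J$ and total measure $\sum_{j<J}\mu^j(\sigma-\mu)+\mu^J=1+\sum_{j<J}\mu^j(\sigma-1)$.
- Branch 1 has a neutral reject measure and accept measure $B_2A\bar F|\theta|-WF\theta$.
- Branch 2 has a neutral total measure. Its reject measure is a neutral measure plus $B_2A\bar\mu^J-W\hat\mu^J$.

The measures $A\bar F|\theta|$ and $A\bar\mu^J$ are neutral by Lemma 3(a). Up to neutral terms, the combined reject measure is therefore
$$\mu^J-W\hat\mu^J\equiv0,$$
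and the combined total measure is
$$\sum_{j<J}\mu^j(\sigma-1)-WF\theta\equiv\sum_{j<J}(q\sigma)^j(\sigma-1).$$
Both are neutral, and so is their difference, the accept measure. The pass is private.

*Cost.* Each branch has probability at most its weight. Branch 0 uses at most $1/p$ short probes on average.

Let $r=\|\bar\mu\|=q+\|\Gamma\|\le1-p/2$. Then $\operatorname{len}\bar\mu^j=jr^{j-1}\operatorname{len}\bar\mu=O(jr^{j-1}M)$, and so
$$\|\bar F\|\le\frac1{p-\|\Gamma\|}-\frac1p\le\frac\varepsilon p,\qquad\operatorname{len}\bar F=O(M/p^2).$$
Thus $w_1=O(\varepsilon)$, and the weighted expected number of short probes in Branch 1 is
$$O\big(\|\theta\|\operatorname{len}\bar F+\|\bar F\|\operatorname{len}\theta\big)=O\Big(\frac1{Mp^2}+\frac\varepsilon p\Big)=O(\varepsilon/p).$$

Since $r^{J-1}\le e^{-1/(4\varepsilon)}=O(\varepsilon^5)$, we have $w_2=O(\varepsilon)$, and Branch 2 contributes $O(JMr^{J-1})=O(\varepsilon)$ short probes. The anchor passes in Branches 1 and 2 contribute $O(\varepsilon n)$ queries. The pass rejects with probability at most $q^J+w_1+w_2=O(\varepsilon)$, and the expected cost after a rejection is $O(n)$.

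By (8), the total cost is $(1+O(\varepsilon))\nu/p+O(\varepsilon n)=(1+O(\varepsilon))n$. Dividing $\varepsilon$ by an absolute constant and enlarging $B$ completes the proof. ∎

## V. Numerical Comparison

For $n=50$ uncoded files and $t=1$, Theorem 3 gives the following optimal costs of perfect privacy.

| $m$ | 1 | 2 | 3 | 4 | 35 | 36 |
|---|---|---|---|---|---|---|
| $E_{m,1}(0)$ | 224.96 | 95.50 | 73.59 | 65.70 | 51.004 | 50.96 |

The best uncoded entry of [6, Table I] reaches cost at most 51 with 147 servers. By Theorem 3, 36 servers are necessary and sufficient. The constants in the upper bounds of Theorems 1 and 2 are large and have not been optimized, so Example 2 is the more useful scheme for small $t\ge2$.

## VI. Conclusion and Extensions

For replicated uncoded pools, we determined the cost–leakage tradeoff up to absolute constant factors for every coalition size. As $m\to\infty$, perfect privacy is asymptotically free exactly when $t=o(\sqrt m)$. Two extensions follow from the proofs.

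*Coded pools.* Suppose the pools are encoded as in [6], and every information file can be decoded after at most $E_{\max}$ queries on average. By Markov's inequality, a probe of $\lceil2E_{\max}\rceil$ queries decodes the desired file with probability at least $1/2$. Using these as the long probes in Corollary 2 gives perfect privacy at cost $O(E_{\max}(1+t^2/m))$, for every code and every $t<m$. The lower bounds are not claimed for coded pools.

*Partitioned pools.* Split the files into pools of size $\alpha\ge2$ as in [5], and replicate each pool on $m\ge t$ servers of its own. Perfect privacy against $t$ servers then costs exactly $n/\alpha$ times the optimum for $\alpha$ files. For the upper bound, run a private scheme on every group in a fixed order, with a dummy request in each group that lacks $X$. For the lower bound, restricting $X$ to one group and simulating the other groups gives a private scheme for that group. Privacy also makes the expected number of queries to that group independent of $X$.

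The leading constant for $t^2/m\to\infty$, outside the range of Corollary 1, remains open. So does the exact cost of perfect privacy for $2\le t<m$.
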